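\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SFour}{\mathsf{S4}}
\newcommand{\iS}{\mathsf{iS4}}
\newcommand{\iSV}{\mathsf{iS4V}}
\newcommand{\iSVD}{\mathsf{iS4VD}}
\newcommand{\iJ}{\mathsf{iJT4}}
\newcommand{\iJV}{\mathsf{iJT4V}}
\newcommand{\iJVD}{\mathsf{iJT4VD}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\iLP}{\mathsf{iLP}}
\newcommand{\HA}{\mathsf{HA}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\VD}{\mathsf{VD}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lo}{\mathcal{L}_0}
\newcommand{\LB}{\mathcal{L}_\Box}
\newcommand{\LJ}{\mathcal{L}_\mathsf{J}}
\newcommand{\Tm}{\mathsf{Tm}}
\newcommand{\CS}{\mathsf{CS}}
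\newcommand{\Prf}{\mathsf{Prf}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\EP}{\mathsf{EP}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\dec}{\mathsf{d}}
\newcommand{\bang}{{!}}

\begin{document}

\title{Modal Logics of Explicit Provability\\for Heyting Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the modal logic of explicit provability in Heyting arithmetic. For $\Sigma_1$ proof predicates with provable reflection, it is intuitionistic S4 with axioms for a $\Sigma_1$ version of Visser's rules. For decidable proof predicates one adds $\Box A\lor\neg\Box A$, and the result is the modal counterpart of the intuitionistic logic of proofs iLP. Both logics are coNEXP-complete. For any recursively enumerable extension of Heyting arithmetic, the two logics are the closures of intuitionistic S4 under the corresponding admissible rules.
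\end{abstract}

\section{Introduction}

In justification logic, a claim of provability comes with a witness: the formula $t:A$ says that $t$ is a proof of $A$. This device allowed Artemov~\cite{Art01} to give an arithmetical meaning to G\"odel's provability calculus $\SFour$~\cite{God33}. He showed that a modal formula belongs to $\SFour$ exactly if its boxes can be realized by terms so that the result is a theorem of the Logic of Proofs $\LP$, and that $\LP$ is complete for proof predicates of Peano arithmetic.

Over an intuitionistic base, these two results have been obtained for different logics. The logic $\iJ$, which is $\LP$ without excluded middle, realizes intuitionistic $\SFour$~\cite{Art02}, and Marti and Studer~\cite{MS16} proved it complete for modular models. Realization has since been extended to a large class of intermediate bases by Pischke~\cite{Pis20}, and to intuitionistic diamonds, see Marin, Padhiar, and Shillito~\cite{MPS26}. The logic of proofs of Heyting arithmetic $\HA$, however, is the stronger system $\iLP$ of Artemov and Iemhoff~\cite{AI07}, whose completeness is due to Dashkov~\cite{Das11}. It has operations for the admissible rules of $\HA$ and the axiom $t:A\lor\neg\, t:A$. We know of no realization theorem for it.

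This leaves two questions. Which modal logic plays the role of $\SFour$ for $\HA$? And what is the logic of proofs of $\HA$ if evidence may grow, as it does along the order of an intuitionistic modular model? The arithmetical form of such evidence is a proof predicate that is $\Sigma_1$ but need not be decidable.

The main contribution of this paper is an answer to both questions. For $\Sigma_1$ proof predicates with provable reflection, the logic of proofs of $\HA$ is an explicitly axiomatized extension $\iJV$ of $\iJ$, and the modal logic is its counterpart $\iSV$. A typical new principle is $\Box\neg\neg\Box A\to\Box A$. For decidable proof predicates the modal logic is $\iSV$ together with $\Box A\lor\neg\Box A$, and this is exactly the logic that $\iLP$ realizes (Theorem~\ref{t:main} and Corollary~\ref{c:ilp}). Both modal logics are coNEXP-complete (Theorem~\ref{t:complexity}). As in~\cite{Art01}, completeness refers to the class of all proof predicates of the given kind, not to the standard predicate alone.

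We derive the modal results from a theorem about every recursively enumerable extension $T$ of $\HA$: the modal logic of $T$ is the closure of intuitionistic $\SFour$ under the admissible rules of $T$, where boxes count as $\Sigma_1$ sentences or as decided sentences, respectively (Theorem~\ref{t:general}). The key step is a realization theorem for arbitrary sets of rules. Its proof uses neither a cut-free calculus, as in~\cite{Art01}, nor possible world models, as in~\cite{Fit05,Pis20}. In particular, it applies over every intermediate logic.

\section{Rules and Logics}

This section introduces the modal logics and the justification logics that we will interpret in arithmetic.

\begin{definition}[Terms and Formulas]
The set $\Tm$ of terms is generated from countably many constants and variables by the operations $s\cdot t$, $s+t$, and $\bang t$. A term without variables is \emph{ground}.

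We use three languages. Each has atomic propositions $p,q,\dots$, the constant $\bot$, and the connectives $\land,\lor,\to$. They differ in their \emph{$\Sigma$-atoms}:
\begin{enumerate}
\item in $\Lo$ these are propositional variables $z,z_1,\dots$ of a second sort;
\item in $\LB$ they are the formulas $\Box A$ with $A\in\LB$;
\item in $\LJ$ they are the \emph{assertions} $t:A$ with $t\in\Tm$ and $A\in\LJ$.
\end{enumerate}
We define $\neg$ and $\top$ as usual. Empty conjunctions are $\top$ and empty disjunctions are $\bot$. A \emph{$\Sigma$-formula} is built from $\Sigma$-atoms, $\top$, and $\bot$ by $\land$ and $\lor$.
\end{definition}

By leaving $\Sigma$-atoms unanalysed, we may regard $\LB$ and $\LJ$ as copies of $\Lo$. Thus the following notions apply to all three languages.

\begin{definition}[Rules and Theories]
A \emph{substitution} maps atomic propositions to formulas and $\Sigma$-atoms to $\Sigma$-formulas, and it commutes with the propositional connectives. A \emph{rule} is a pair $F/G$ of $\Lo$-formulas. Its \emph{instances} are its images under substitutions.

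A \emph{theory} is a set of formulas that contains intuitionistic propositional logic $\IPC$ and is closed under modus ponens. It is \emph{prime} if it omits $\bot$ and has the disjunction property. For a set $\R$ of rules, a theory is \emph{$\R$-closed} if it is closed under all instances of these rules. We write $F\vdash_\R G$ if $G$ belongs to the least $\R$-closed theory containing $F$.
\end{definition}

The preimage of an $\R$-closed theory under a substitution is again an $\R$-closed theory. Hence, if $F\vdash_\R G$, then every $\R$-closed theory is closed under the instances of $F/G$.

\begin{definition}[The Rules $\V$ and $\VD$]
For $n\geq0$ let $\V_n$ be the rule
\[
\frac{(D\to q)\to D}{(q\to p_1)\lor\dots\lor(q\to p_n)\lor z}
\qquad\text{where } D=p_1\lor\dots\lor p_n\lor z .
\]
Let $\V$ be the least set that contains all $\V_n$ and, with any rule $F/G$, also contains
\[
(p\lor F)/(p\lor G)\qquad\text{and}\qquad(z\to F)/(z\to G)
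\]
for all atomic propositions $p$ and $\Sigma$-atoms $z$. The set $\VD$ consists of $\V$ and the rule $\top/(z\lor\neg z)$.
\end{definition}

These are variants of the preservativity principles of Visser~\cite{Vis02} and Iemhoff~\cite{Iem03}. Premises of this compact shape also occur in Skura~\cite{Sku89}.

\begin{definition}[Modal Logics]
For a set $\R$ of rules, $\iS[\R]$ is the least $\R$-closed theory in $\LB$ that contains all formulas
\[
\Box(A\to B)\to(\Box A\to\Box B),\qquad \Box A\to A,\qquad \Box A\to\Box\Box A
\]
and is closed under necessitation. We put $\iS:=\iS[\varnothing]$, $\iSV:=\iS[\V]$, and $\iSVD:=\iS[\VD]$.
\end{definition}

If $F/G$ is an instance of a rule in $\V$, then so is $(\Box F\to F)/(\Box F\to G)$. Therefore $\iSV$ is axiomatized over $\iS$ by the formulas $\Box F\to G$ for these instances, with modus ponens and necessitation as the only rules. Adding the axioms $\Box A\lor\neg\Box A$ yields $\iSVD$.

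\begin{definition}[Justification Logics]
The logic $\iJ$ has the axioms of $\IPC$ and
\begin{enumerate}
\item $s:(A\to B)\to(t:A\to s\cdot t:B)$;
\item $s:A\to s+t:A$ and $t:A\to s+t:A$;
\item $t:A\to A$;
\item $t:A\to\bang t:t:A$.
\end{enumerate}
The logic $\iJV$ has, in addition, the axioms $t:F\to G$ for all instances $F/G$ of rules in $\V$. The logic $\iJVD$ also has the axioms $t:A\lor\neg\,t:A$.

In each logic, the rules are modus ponens and axiom necessitation, which infers $c:A$ for any constant $c$ and any axiom $A$ of that logic. A \emph{constant specification} is a set of such formulas $c:A$.
\end{definition}

\begin{definition}[Regular Theory]
A theory $\Delta\subseteq\LJ$ is \emph{regular} if
\begin{enumerate}
\item it contains the axioms of $\iJ$;
\item it is closed under replacing justification variables by terms;
\item for each $A\in\Delta$ there is a ground term $e$ with $e:A\in\Delta$.
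\end{enumerate}
\end{definition}

The theorems of any extension of $\iJ$ by axiom schemes, with axiom necessitation for all axioms, form a regular theory. The third condition is the usual internalization property, proved by induction on derivations. It also shows that $\iJV$ is $\V$-closed and that $\iJVD$ is $\VD$-closed.

\section{Realization}

We first interpret $\Box$ by means of finitely many $\Sigma$-atoms, following the construction of finite interior operators by McKinsey and Tarski~\cite{MT44}. We then combine this interpretation with Artemov's provisional variables~\cite{Art01}.

\begin{definition}[Interior Translation]
Let $\Delta$ be a theory and let $X_1,\dots,X_m$ be $\Sigma$-atoms. For $I\subseteq\{1,\dots,m\}$ put $X_I:=\bigwedge_{i\in I}X_i$. The translation $C\mapsto C^X$ of modal formulas fixes atomic propositions and $\bot$, commutes with the connectives, and satisfies
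\[
(\Box C)^X:=\bigvee\{X_I\mid (X_I\to C^X)\in\Delta\}.
\]
\end{definition}

\begin{lemma}[Interior Lemma]\label{l:interior}
Suppose that $\Delta$ is closed under those instances of rules in $\R$ whose $\Sigma$-atoms are among $X_1,\dots,X_m$. Then $C^X\in\Delta$ for every $C\in\iS[\R]$.
\end{lemma}

\begin{proof}
By induction on the derivation of $C$. Propositional axioms and modus ponens are immediate. The other cases are as follows.
\begin{enumerate}
\item If $X_I$ is a disjunct of $(\Box(A\to B))^X$ and $X_J$ is a disjunct of $(\Box A)^X$, then $X_{I\cup J}$ is a disjunct of $(\Box B)^X$.
\item Every disjunct of $(\Box A)^X$ implies $A^X$ in $\Delta$.
\item Every disjunct of $(\Box A)^X$ implies $(\Box A)^X$, so it is a disjunct of $(\Box\Box A)^X$.
\item If $A^X\in\Delta$, then $X_\varnothing=\top$ is a disjunct of $(\Box A)^X$.
\item The translation is a substitution. So it turns an instance of a rule into an instance of the same rule, with $\Sigma$-atoms among the $X_i$.\qedhere
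\end{enumerate}
\end{proof}

\begin{definition}[Realization]
The \emph{projection} $B^\circ$ of $B\in\LJ$ is obtained by replacing every prefix ``$t:$'' with $\Box$. An occurrence of a subformula is \emph{negative} if it lies in the antecedents of an odd number of implications, and \emph{positive} otherwise. We call $B$ a \emph{normal realization} of $A$ if $B^\circ=A$ and the negative boxes of $A$ correspond to distinct variables in $B$.
\end{definition}

\begin{theorem}[Realization]\label{t:real}
Let $\R$ be any set of rules and let $\Delta$ be a regular $\R$-closed theory. Then every $A\in\iS[\R]$ has a normal realization in $\Delta$. This remains true if the terms of $\Delta$ have further operation symbols.
\end{theorem}

\begin{proof}
We write $\vdash B$ for $B\in\Delta$. Suppose that $A$ has $m$ negative and $k$ positive occurrences of $\Box$, and fix distinct variables $x_1,\dots,x_m,y_1,\dots,y_k$. Call a tuple $\vec t=(t_1,\dots,t_k)$ \emph{open} if each $t_j$ has the form
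\[
(\cdots(y_j+s_1)+\cdots)+s_l\qquad(l\geq0),
\]
where $s_1,\dots,s_l$ contain no variables other than $x_1,\dots,x_m$.

Given such a tuple, replace the $i$-th negative box of $A$ by $x_i$ and the $j$-th positive box by $t_j$. This turns each subformula occurrence $C$ into a formula $C[\vec t\,]$. Let $X_i[\vec t\,]$ be the assertion at the $i$-th negative box, and let $t_j:B_j[\vec t\,]$ be the assertion at the $j$-th positive box. Put
\[
P(\vec t\,):=\{(I,j)\mid{}\vdash X_I[\vec t\,]\to t_j:B_j[\vec t\,]\}.
\]
This set has at most $2^mk$ elements. So we may fix an open tuple $\vec t$ for which it has maximal size. We claim that
\begin{equation}\label{e:sat}
\vdash X_I[\vec t\,]\to B_j[\vec t\,]\quad\Longrightarrow\quad(I,j)\in P(\vec t\,).
\end{equation}

Assume the left side, with $I=\{i_1,\dots,i_n\}$. Internalize the curried form of the implication by a ground term $e$, and let $s:=e\cdot\bang x_{i_1}\cdots\bang x_{i_n}$, associated to the left. Then
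\[
\vdash X_I[\vec t\,]\to s:B_j[\vec t\,].
\]
Now replace $y_j$ by $y_j+s$ everywhere. This leaves $s$ unchanged and turns $\vec t$ into an open tuple $\vec u$. By regularity we have $P(\vec t\,)\subseteq P(\vec u)$ and $\vdash X_I[\vec u]\to s:B_j[\vec u]$. Since $s$ is a summand of $u_j$, we get $(I,j)\in P(\vec u)$. By maximality $P(\vec u)=P(\vec t\,)$, which proves~\eqref{e:sat}.

Consider the interior translation for $\Delta$ and the assertions $X_i:=X_i[\vec t\,]$. We show by induction on subformula occurrences $C$ of $A$ that
\[
\vdash C^X\to C[\vec t\,]\ \text{ if $C$ is positive},\qquad
\vdash C[\vec t\,]\to C^X\ \text{ if $C$ is negative}.
\]
The propositional cases are clear.
\begin{enumerate}
\item Let $\Box C$ be the $i$-th negative box. We have $\vdash X_i\to C[\vec t\,]$ by factivity, so $\vdash X_i\to C^X$ by the induction hypothesis. Thus $X_i$ is a disjunct of $(\Box C)^X$.
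\item Let $\Box C$ be the $j$-th positive box, and let $X_I$ be a disjunct of $(\Box C)^X$. Then $\vdash X_I\to C^X$, so $\vdash X_I\to B_j[\vec t\,]$ by the induction hypothesis. Now~\eqref{e:sat} gives $\vdash X_I\to t_j:B_j[\vec t\,]$.
\end{enumerate}
By Lemma~\ref{l:interior} we have $\vdash A^X$, and therefore $\vdash A[\vec t\,]$.
\end{proof}

\begin{corollary}
For every intermediate logic $L$, each theorem of $\iS$ extended by the schemes of $L$ has a normal realization in $\iJ$ extended by the same schemes.
\end{corollary}

\begin{proof}
Take $\R:=\{\top/G\mid G\in L\}$.
\end{proof}

\section{Arithmetical Interpretations}

Throughout this section, $T$ is a recursively enumerable extension of $\HA$ in the language of $\HA$, which has symbols for the primitive recursive functions. We define two modal logics of $T$ and express them in terms of its admissible rules.

\begin{definition}[Proof Systems]
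A \emph{$\Sigma$-proof system} for $T$ consists of a $\Sigma_1$ formula $\Prf(x,y)$ and computable operations $\cdot$, $+$, $\bang$ on $\mathbb N$. Writing $n:\varphi$ for $\Prf(\overline n,\ulcorner\varphi\urcorner)$, we require the following for all sentences $\varphi,\psi$.
\begin{itemize}
\item[(P1)] $T\vdash\varphi$ if and only if $n:\varphi$ is true for some $n$.
\item[(P2)] $T\vdash n:\varphi\to\varphi$ for each $n$.
\item[(P3)] For all $n$ and $k$, the theory $T$ proves
\begin{gather*}
n:(\varphi\to\psi)\to(k:\varphi\to n\cdot k:\psi),\\
n:\varphi\lor k:\varphi\to n+k:\varphi,\qquad n:\varphi\to\bang n:n:\varphi.
\end{gather*}
\end{itemize}
It is \emph{decidable}, or a \emph{$\dec$-proof system}, if moreover $\Prf$ is equivalent in $\HA$ to a primitive recursive formula and each $n$ proves only finitely many sentences, whose list is computable from $n$.
\end{definition}

Decidable systems correspond to the normal proof predicates of~\cite{Art01}. For them, (P2) already follows from (P1). A familiar $\Sigma$-proof system for $\HA$ that is not decidable reads $n:\varphi$ as provability of $\varphi$ from the first $n$ axioms. From now on, $\iota$ stands for either $\Sigma$ or $\dec$.

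\begin{definition}[Validity]
An \emph{$\iota$-interpretation} $*$ consists of an $\iota$-proof system, a sentence $p^*$ for each atomic proposition, and a number for each constant and variable. Terms are evaluated by the operations of the system, $*$ commutes with the connectives, and $(t:A)^*$ is $t^*:A^*$.

For a finite set $\Gamma$ of assertions, we write $\Gamma\vDash_\iota A$ if $T\vdash A^*$ for every $\iota$-interpretation that makes all members of $\Gamma$ true.

The \emph{$\iota$-valid} formulas are generated by the following clause: if $E_1,\dots,E_n$ are $\iota$-valid, where $n\geq0$, and
\[
\{c_1:E_1,\dots,c_n:E_n\}\vDash_\iota A
\]
for some constants $c_1,\dots,c_n$, then $A$ is $\iota$-valid. The \emph{logic of explicit provability} $\EP_\iota(T)$ is the set of modal formulas that have an $\iota$-valid normal realization.
\end{definition}

Thus constants may name proofs of principles that are already known to be valid, and the definition does not refer to any axiom system. For $\HA$, it will turn out that ordinary constant specifications suffice.

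\begin{definition}[Admissible Rules]
A \emph{$\Sigma$-assignment} $\sigma$ maps atomic propositions to arbitrary sentences and $\Sigma$-atoms to $\Sigma_1$ sentences. It is a \emph{$\dec$-assignment} if it maps each $\Sigma$-atom to $0=0$ or to $0=1$. The set $\Adm_\iota(T)$ consists of the rules $F/G$ such that $T\vdash\sigma F$ implies $T\vdash\sigma G$ for every $\iota$-assignment $\sigma$.
\end{definition}

\begin{lemma}[Soundness]\label{l:sound}
The $\iota$-valid formulas form a regular $\Adm_\iota(T)$-closed theory.
\end{lemma}

\begin{proof}
The axioms of $\iJ$ are valid by (P2) and (P3). For modus ponens, take the union of the two sets $\Gamma$. A substitution followed by an $\iota$-interpretation is an $\iota$-assignment, up to equivalence in $\HA$. This gives closure under admissible rules.

If $A$ is valid, then so is $c:A$, because $T$ proves all true $\Sigma_1$ sentences. Finally, interpreting $A[s/x]$ by $*$ gives the same sentence as interpreting $A$ with the value of $x$ changed to $s^*$. Hence $\Gamma\vDash_\iota A$ implies $\Gamma[s/x]\vDash_\iota A[s/x]$. Closure under replacing variables follows by induction on the definition of validity.
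\end{proof}

For the converse we have to construct proof systems. The next lemma adapts the fixed point construction of~\cite{Art01} to assertions whose truth depends on $\Sigma_1$ conditions.

\begin{lemma}[Arithmetization]\label{l:arith}
If $\Gamma\vDash_\iota A$, then there is a theorem $F$ of $\iJ$ such that the rule $(F\land\bigwedge\Gamma)/A$ belongs to $\Adm_\iota(T)$.
\end{lemma}

\begin{proof}
Let $Z$ be the finite set of assertions that occur, at any depth, in $\Gamma$ or $A$. For $I\subseteq Z$ let $\Cl(I)$ be the closure of $I$ under the inferences
\[
\frac{s:(B\to C)\quad t:B}{s\cdot t:C}\qquad
\frac{s:B}{s+t:B}\qquad\frac{t:B}{s+t:B}\qquad\frac{t:B}{\bang t:t:B}.
\]
Let $F$ be the conjunction of the formulas $t:B\to B$ for $t:B\in Z$ and the formulas $\bigwedge I\to z$ for $I\subseteq Z$ and $z\in Z\cap\Cl(I)$. This is a theorem of $\iJ$.

Suppose that the rule is not admissible. Then there is an $\iota$-assignment $\sigma$ such that $T$ proves $\sigma F$ and $\sigma z$ for all $z\in\Gamma$, but not $\sigma A$. We may assume that $\sigma z$ is $0=0$ for $z\in\Gamma$. Put $\sigma_I:=\bigwedge_{z\in I}\sigma z$. We construct an interpretation that contradicts $\Gamma\vDash_\iota A$.

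\emph{The proof predicate.} Let $\varphi_0,\varphi_1,\dots$ be a primitive recursive enumeration of the sentences provable in $T$. Extend $\Tm$ by new constants $d_0,d_1,\dots$, and identify the extended terms with the natural numbers by a standard bijective coding. The operations of our system are the term constructors, and each variable and constant denotes itself. For the $i$-th atomic proposition $p$, let $p^*$ be $\forall v\,(\overline i=\overline i\land\sigma p)$.

Any candidate for the formula $\Prf$ determines the sentences $B^*$ and $s:\varphi$. It therefore determines finite sets $E_I(s)$ of sentences, for $I\subseteq Z$, by recursion on the extended term $s$. The set $E_I(s)$ consists of
\begin{enumerate}
\item all $B^*$ with $s:B\in I$;
\item the sentence $\varphi_n$, if $s=d_n$;
\item all $\psi$ with $(\varphi\to\psi)\in E_I(s_1)$ for some $\varphi\in E_I(s_2)$, if $s=s_1\cdot s_2$;
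\item all members of $E_I(s_1)\cup E_I(s_2)$, if $s=s_1+s_2$;
\item all $s_1:\varphi$ with $\varphi\in E_I(s_1)$, if $s=\bang s_1$.
\end{enumerate}
These sets grow with $I$, and they are primitive recursive in $s$ and the code of the candidate. By the diagonal lemma there is a $\Sigma_1$ formula $\Prf$ with
\[
\HA\vdash\Prf(x,y)\leftrightarrow\bigvee_{I\subseteq Z}\bigl(\sigma_I\land y\in E_I(x)\bigr),
\]
where $E_I$ is computed from $\Prf$ itself. We may assume that $\Prf$ begins with $\exists$ and that both $x$ and $y$ occur free in it. For all $s$ and $\varphi$ we obtain
\begin{equation}\label{e:prf}
\HA\vdash s:\varphi\leftrightarrow\bigvee\{\sigma_I\mid\varphi\in E_I(s)\}.
\end{equation}

\emph{Agreement with $\sigma$.} The outermost symbol of $B^*$ determines which kind of formula $B$ is. By induction, the map $B\mapsto B^*$ is injective. An induction on $t\in\Tm$ then gives
\[
E_I(t)=\{B^*\mid t:B\in\Cl(I)\}.
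\]
So for $z\in Z$, the sentence $z^*$ is equivalent to $\bigvee\{\sigma_I\mid z\in\Cl(I)\}$. One disjunct is $\sigma z$, and every disjunct implies $\sigma z$ in $T$ because $T\vdash\sigma F$. Hence
\begin{equation}\label{e:agree}
T\vdash B^*\leftrightarrow\sigma B\quad\text{whenever all assertions in $B$ belong to $Z$}.
\end{equation}
In particular $T\nvdash A^*$. By~\eqref{e:prf}, the sentence $z^*$ is true for each $z\in\Gamma$.

\emph{The conditions on proof systems.} Condition (P3) follows from~\eqref{e:prf} and clauses 3--5. For application we use that $\sigma_I\land\sigma_J$ is equivalent to $\sigma_{I\cup J}$.

For (P2) it suffices to show that $T\vdash\sigma_I\to\varphi$ whenever $\varphi\in E_I(s)$. We argue by induction on $s$. Clause 1 is covered by $T\vdash\sigma F$ and~\eqref{e:agree}, clause 2 is trivial, clauses 3 and 4 use the induction hypothesis, and clause 5 follows from~\eqref{e:prf}.

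Condition (P1) follows from clause 2 with $I=\varnothing$ in one direction, and from (P2) and $\Sigma_1$-completeness in the other. Finally, if $\iota=\dec$, then each $\sigma_I$ is decided in $\HA$, so the system is decidable.
\end{proof}

\begin{theorem}[Explicit Provability in $T$]\label{t:general}
For every recursively enumerable extension $T$ of $\HA$ and for $\iota\in\{\Sigma,\dec\}$,
\[
\EP_\iota(T)=\iS[\Adm_\iota(T)].
\]
\end{theorem}

\begin{proof}
The inclusion from right to left follows from Lemma~\ref{l:sound} and Theorem~\ref{t:real}.

For the other inclusion, we show by induction on validity that $A^\circ$ belongs to $\iS[\Adm_\iota(T)]$ for every $\iota$-valid $A$. Let $\Gamma\vDash_\iota A$ be the last step, and take $F$ from Lemma~\ref{l:arith}. We have $F^\circ\in\iS$. The projections of the members of $\Gamma$ are theorems by the induction hypothesis and necessitation. Since projection is a substitution, $(F\land\bigwedge\Gamma)^\circ/A^\circ$ is an instance of an admissible rule. So $A^\circ$ is a theorem.
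\end{proof}

If $T$ is consistent, then assignments of truth values show that all its admissible rules are classically valid. Hence $\iS\subseteq\EP_\iota(T)\subseteq\SFour$. If $T$ is also classical, then $\top/(p\lor\neg p)$ is admissible, and we recover $\SFour$.

\section{Heyting Arithmetic}

We now show that $\V$ generates $\Adm_\Sigma(\HA)$, which will give us the desired axiomatizations. The admissible rules of $\HA$ without $\Sigma$-atoms were determined in~\cite{Vis99,Iem01}, and those with only $\Sigma$-atoms in~\cite{Vis02}. The mixed case is close to Mojtahedi's theory of relative unification~\cite{Moj22}, which also combines Visser's rules with NNIL formulas over parameters. We give a direct proof of the version that we need. It uses tight predecessors as in Iemhoff~\cite{Iem01} and definable valuations in the tradition of Rybakov~\cite{Ryb97} and Ghilardi~\cite{Ghi99}.

We rely on the following results. For sentences $\varphi$ and $\psi$, let $\varphi\rhd\psi$ mean that $\HA\vdash\xi\to\varphi$ implies $\HA\vdash\xi\to\psi$ for every $\Sigma_1$ sentence $\xi$. A propositional formula is NNIL if no implication occurs in the antecedent of another one.

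\begin{theorem}[Visser~\cite{Vis02}]\label{t:visser}\leavevmode
\begin{enumerate}
\item If $\varphi\rhd\psi$, then $\chi\lor\varphi\rhd\chi\lor\psi$.
\item Let $\varepsilon=\bigwedge_i(\alpha_i\to\beta_i)$. Then $(\varepsilon\to\bigvee_i\alpha_i)\rhd\bigvee_i\alpha_i'$, where $\alpha_i'$ is $\alpha_i$ if this sentence is $\Sigma_1$, and $\varepsilon\to\alpha_i$ otherwise.
\item If $N$ is NNIL and $\IPC\nvdash N\to B$, then there is an assignment $\sigma$ of $\Sigma_1$ sentences to all variables with $\HA\vdash\sigma N$ and $\HA\nvdash\sigma B$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Soundness of $\V$]\label{l:vsound}
For every rule $F/G$ in $\V$ and every $\Sigma$-assignment $\sigma$, we have $\sigma F\rhd\sigma G$. In particular, $\{C\mid\HA\vdash\sigma C\}$ is $\V$-closed.
\end{lemma}

\begin{proof}
In $\V_n$, the formula $D\to q$ is equivalent to $\bigwedge_i(p_i\to q)\land(z\to q)$ and follows from $q$. So Theorem~\ref{t:visser}(2) applies. The step to $(p\lor F)/(p\lor G)$ is Theorem~\ref{t:visser}(1). The step to $(z\to F)/(z\to G)$ holds because $\Sigma_1$ sentences are closed under conjunction.
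\end{proof}

For completeness we need finite witnesses of underivability. Fix a rule $F/G$, and let $\Phi$ be the set of subformulas of $F$ and $G$. The intersection of the empty family of subsets of $\Phi$ is taken to be $\Phi$.

\begin{definition}[Types and Refutations]
A \emph{type} is a set $\tau\subseteq\Phi$ with $F\in\tau$ and $\bot\notin\tau$ such that, for compound formulas in $\Phi$,
\begin{itemize}
\item $B\land C\in\tau$ iff $B\in\tau$ and $C\in\tau$;
\item $B\lor C\in\tau$ iff $B\in\tau$ or $C\in\tau$;
\item if $B\to C\in\tau$ and $B\in\tau$, then $C\in\tau$;
\item if $C\in\tau$, then $B\to C\in\tau$.
\end{itemize}
A type $\tau$ is \emph{tight} for $U\subseteq\Phi$ if $\tau\subseteq U$ and $\tau$ contains every implication $B\to C\in U$ with $B\notin\tau$.

For a set $K$ of types, let $K^-$ be the set of those $\tau\in K$ whose $\Sigma$-atoms belong to all members of $K$. We call $K$ \emph{extendible} if for every $K'\subseteq K$, including $K'=\varnothing$, some member of $K^-$ is tight for $\bigcap K'$.

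A \emph{state} is a pair $(K,\tau)$ with $K$ extendible and $\tau\in K^-$. We put $(K,\tau)\leq(K',\tau')$ if $K\supseteq K'$ and $\tau\subseteq\tau'$. A \emph{refutation} of $F/G$ is a set $W$ of states such that
\begin{itemize}
\item[(R1)] $G\notin\tau$ for some $(K,\tau)\in W$;
\item[(R2)] if $(K,\tau)\in W$ and $B\to C\in\Phi\setminus\tau$, then there is $(K',\tau')\geq(K,\tau)$ in $W$ with $B\in\tau'$ and $C\notin\tau'$.
\end{itemize}
\end{definition}

\begin{lemma}[Prime Lemma for Closed Theories]\label{l:prime}
Let $\Delta$ be a $\V$-closed theory and let $\Pi\supseteq\Delta$ be prime. Then there is a $\V$-closed prime theory $\Theta$ with $\Delta\subseteq\Theta\subseteq\Pi$ that contains all $\Sigma$-atoms of $\Pi$.
\end{lemma}

\begin{proof}
Let $\Delta'$ be the theory generated by $\Delta$ and the $\Sigma$-atoms in $\Pi$. It is $\V$-closed, because the rules of $\V$ may be applied under a $\Sigma$-formula as antecedent. By Zorn's lemma there is a minimal prime theory $\Theta$ with $\Delta'\subseteq\Theta\subseteq\Pi$.

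Let $B/C$ be an instance of a rule in $\V$ with $B\in\Theta$. There is $E\notin\Theta$ with $E\lor B\in\Delta'$. Otherwise the prime filter theorem would give a prime extension of $\Delta'$ that omits $B$ and all formulas outside $\Theta$, contrary to minimality. Since $(E\lor B)/(E\lor C)$ is also an instance, we get $E\lor C\in\Delta'$, and so $C\in\Theta$.
\end{proof}

\begin{lemma}\label{l:ref}
If $F\nvdash_\V G$, then $F/G$ has a refutation.
\end{lemma}

\begin{proof}
For a $\V$-closed prime theory $\Theta$ containing $F$, put
\[
K_\Theta:=\{\Pi\cap\Phi\mid\Pi\supseteq\Theta\text{ is prime}\}.
\]
This is a set of types, and the $\Sigma$-atoms common to all of them are those in $\Theta\cap\Phi$. We first show that it is extendible.

Let $K'\subseteq K_\Theta$ and $U:=\bigcap K'$. Let $A_1,\dots,A_n$ list $\Phi\setminus U$, let $S$ be the disjunction of the $\Sigma$-atoms in $\Phi\setminus\Theta$, and put
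\[
Q:=\bigwedge U,\qquad D:=A_1\lor\dots\lor A_n\lor S.
\]
We have $S\notin\Theta$. Also $Q\to A_i\notin\Theta$, since some prime extension of $\Theta$ has its type in $K'$ and omits $A_i$. As $\Theta$ is prime and closed under $\V_n$, it omits $(D\to Q)\to D$.

Hence some prime $\Pi\supseteq\Theta$ contains $D\to Q$ and omits $D$. Choose such a $\Pi$ for which $\tau:=\Pi\cap\Phi$ is maximal. From $D\notin\Pi$ we get $\tau\subseteq U$ and $\tau\in K_\Theta^-$. Now let $B\to C\in U$ with $B\notin\tau$. By maximality, every prime extension of $\Pi\cup\{B\}$ contains $D$. It then contains $Q$, hence $B\to C$, and hence $C$. Therefore $B\to C\in\Pi$, and $\tau$ is tight for $U$.

Let $W$ consist of the pairs $(K_\Theta,\Pi\cap\Phi)$, where $\Theta$ is as above and $\Pi\supseteq\Theta$ is prime with the same $\Sigma$-atoms as $\Theta$. These pairs are states. For (R1), extend the least $\V$-closed theory containing $F$ to a prime theory that omits $G$, and apply Lemma~\ref{l:prime}. For (R2), extend $\Pi\cup\{B\}$ to a prime theory $\Pi'$ that omits $C$, and apply Lemma~\ref{l:prime} to $\Theta\subseteq\Pi'$.
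\end{proof}

\begin{lemma}\label{l:subst}
If $F/G$ has a refutation, then $F/G\notin\Adm_\Sigma(\HA)$.
\end{lemma}

\begin{proof}
Take a new variable $a_\tau$ for each type $\tau$, and let
\[
N:=\bigwedge_{K\text{ not extendible}}\Bigl(\bigwedge_{\tau\notin K}a_\tau\to\bigvee_{\tau\in K}a_\tau\Bigr),
\qquad
\theta z:=\bigwedge_{\tau\,\not\ni\, z}a_\tau
\]
for the $\Sigma$-atoms $z\in\Phi$. With empty antecedents dropped, $N$ is NNIL. We will define formulas $\theta p$ for the atomic propositions $p\in\Phi$ such that
\begin{equation}\label{e:goal}
\IPC\vdash N\to\theta F\qquad\text{and}\qquad\IPC\nvdash N\to\theta G.
\end{equation}
This suffices. Indeed, Theorem~\ref{t:visser}(3) then gives $\sigma$ with $\HA\vdash\sigma\theta F$ and $\HA\nvdash\sigma\theta G$, and each $\sigma\theta z$ is equivalent to a $\Sigma_1$ sentence.

\emph{Labels.} We consider all finite Kripke models in which $N$ holds everywhere. For a node $w$ put
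\[
K(w):=\{\tau\mid w\nVdash a_\tau\}.
\]
This set is extendible because of $N$, and $w\leq v$ implies $K(w)\supseteq K(v)$. Moreover, $w\Vdash\theta z$ holds exactly if $z$ belongs to all members of $K(w)$.

Let $\beta(w)$ be the set of formulas in $\Phi$ that are forced at $w$ when each $z$ is read as $\theta z$. Call $w$ \emph{good} if $\beta(v)\in K(v)$ for all $v\geq w$, and \emph{bad} otherwise.

For each extendible $K$ and each intersection $U$ of members of $K$, fix $f(K,U)\in K^-$ that is tight for $U$. If $U\in K^-$, we choose $f(K,U):=U$. Starting from the maximal nodes, define
\[
U(w):=\bigcap_{v>w}\ell(v),\qquad
\ell(w):=\begin{cases}\beta(w)&\text{if $w$ is good},\\ f(K(w),U(w))&\text{if $w$ is bad}.\end{cases}
\]
By simultaneous induction, $\ell(w)$ is defined, belongs to $K(w)^-$, and is tight for $U(w)$. For good nodes this follows from the forcing clauses. For bad nodes it follows from $\ell(v)\in K(v)\subseteq K(w)$ for $v>w$. In particular, $w\mapsto(K(w),\ell(w))$ is a monotone map into the states.

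\emph{The labels are definable.} Call a property of nodes \emph{definable} if, uniformly in all our models, it is a Boolean combination of conditions $w\Vdash B$. The statement that every $v\geq w$ forcing $B$ also forces $C$ is equivalent to $w\Vdash B\to C$. By conjunctive normal forms, definable properties are therefore closed under quantification over $v\geq w$, and every upward closed definable property is expressed by a single formula. The values of $K(w)$ and $\beta(w)$ are definable, and so is goodness.

We show by downward induction on states $(K,\tau)$ that the property
\begin{equation}\label{e:state}
\text{$w$ is bad and }(K(w),\ell(w))=(K,\tau)
\end{equation}
is definable. Call a node \emph{known} if it is good or its state is strictly above $(K,\tau)$. By the induction hypothesis, being known with a given label is definable. Hence so is the value of
\[
U'(v):=\bigcap\{\ell(u)\mid u\geq v\text{ is known}\}.
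\]
We claim that~\eqref{e:state} holds if and only if $w$ is unknown and every unknown $v\geq w$ satisfies the following definable conditions:
\begin{itemize}
\item[(a)] $K(v)=K$ and $\tau\subseteq U'(v)$;
\item[(b)] there is an unknown $u\geq v$ with $K(u)=K$ and $f(K,U'(u))=\tau$.
\end{itemize}

Assume~\eqref{e:state}. Then $w$ is unknown, and by monotonicity every unknown $v\geq w$ is bad with state $(K,\tau)$. This gives (a). For (b), take a maximal unknown $u\geq v$ and note that $U'(u)=U(u)$.

Conversely, assume the conditions. Unknown nodes are bad, and we show by downward induction that $\ell(v)=\tau$ for all unknown $v\geq w$. If no unknown node lies strictly above $v$, then $U(v)=U'(v)$, and (b) holds with $u=v$. Otherwise the induction hypothesis and (a) give $U(v)=\tau\cap U'(v)=\tau$, so $\ell(v)=f(K,\tau)=\tau$. This proves the claim.

It follows that $p\in\ell(w)$ is a definable and upward closed property. Let $\theta p$ be a formula that expresses it.

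\emph{Truth lemma.} For all $C\in\Phi$ we have
\[
w\Vdash\theta C\quad\Longleftrightarrow\quad C\in\ell(w).
\]
We argue by induction on $C$. The case of $\Sigma$-atoms holds because $\ell(w)\in K(w)^-$, and only implications need further attention. If $B\to C\in\ell(w)$, then this formula belongs to all labels above $w$, so $w\Vdash\theta(B\to C)$. For the converse we use a side induction from the maximal nodes downwards. If $w\Vdash\theta(B\to C)$, it gives $B\to C\in U(w)$. If $B\notin\ell(w)$, then $B\to C\in\ell(w)$ by tightness. If $B\in\ell(w)$, then $C\in\ell(w)$, and again $B\to C\in\ell(w)$.

Every type contains $F$. So the finite model property of $\IPC$ yields the first half of~\eqref{e:goal}.

For the second half, turn a refutation $W$ into a Kripke model. At $w=(K,\tau)$, let $a_\rho$ hold iff $\rho\notin K$, and let $p$ hold iff $p\in\tau$. Then $K(w)=K$, so $N$ holds everywhere. An induction on formulas, using $\tau\in K^-$ and (R2), shows that $\beta(w)=\tau$. Thus all nodes are good and $\ell(w)=\tau$. By (R1) and the truth lemma, $\theta G$ fails at some node.
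\end{proof}

\begin{theorem}[Admissible Rules]\label{t:adm}
For every rule $F/G$,
\[
F/G\in\Adm_\Sigma(\HA)\iff F\vdash_\V G\iff F/G\text{ has no refutation}.
\]
Moreover, $F/G\in\Adm_\dec(\HA)$ if and only if $F\vdash_\VD G$.
\end{theorem}

\begin{proof}
The first statement combines Lemmas~\ref{l:vsound}, \ref{l:ref}, and~\ref{l:subst}.

For a $\dec$-assignment $\sigma$, the theory $\{C\mid\HA\vdash\sigma C\}$ is $\VD$-closed. So $F\vdash_\VD G$ implies $F/G\in\Adm_\dec(\HA)$. Conversely, let $F/G\in\Adm_\dec(\HA)$, and let $F^+$ be the conjunction of $F$ and all $z\lor\neg z$ for $z$ in $F$ or $G$. By the disjunction property of $\HA$, the rule $F^+/G$ is admissible even if arbitrary sentences are assigned to the $\Sigma$-atoms. Hence $F^+\vdash_\V G$, and so $F\vdash_\VD G$.
\end{proof}

\begin{theorem}[Arithmetical Completeness]\label{t:main}
Let $T=\HA$.
\begin{enumerate}
\item $\EP_\Sigma(\HA)=\iSV$ and $\EP_\dec(\HA)=\iSVD$.
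\item $\iJV\vdash A$ if and only if $\CS\vDash_\Sigma A$ for some finite constant specification $\CS$ of $\iJV$. The same holds for $\iJVD$ and $\vDash_\dec$.
\item A modal formula belongs to $\iSV$ if and only if it has a normal realization in $\iJV$. The same holds for $\iSVD$ and $\iJVD$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Theorems~\ref{t:general} and~\ref{t:adm}.

For soundness in the second claim, let $\CS$ collect the uses of axiom necessitation in a derivation of $A$. Consider an axiom $t:F\to G$. The sentence $(t:F)^*$ is $\Sigma_1$ and implies $F^*$ in $\HA$ by (P2). By Lemma~\ref{l:vsound} it implies $G^*$. The remaining axioms hold by the definition of proof systems.

For completeness, let $\CS\vDash_\Sigma A$. Lemma~\ref{l:arith} and Theorem~\ref{t:adm} give a theorem $F$ of $\iJ$ with $F\land\bigwedge\CS\vdash_\V A$. Since $\iJV$ is $\V$-closed, it proves $A$. The decidable case is the same with $\VD$ in place of $\V$.

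In the third claim, one direction is Theorem~\ref{t:real}, and the other follows by projecting derivations.
\end{proof}

We finally turn to $\iLP$. A rule without $\Sigma$-atoms is admissible in $\HA$ if and only if it is admissible in $\IPC$~\cite{Vis99}, and this holds if and only if it is derivable from the usual Visser rules~\cite{Iem01}. The logic $\iLP$ extends $\iJ$ by the axioms $t:A\lor\neg\,t:A$ and, for each Visser rule, by an operation $f$ with the axioms $t:F\to f(t):G$ for the instances $F/G$ of that rule~\cite{AI07,Das11}.

\begin{corollary}[Realization in $\iLP$]\label{c:ilp}
The projection of every theorem of $\iLP$ belongs to $\iSVD$, and every theorem of $\iSVD$ has a normal realization in $\iLP$.
\end{corollary}

\begin{proof}
If $F/G$ is a Visser rule, then $(z\to F)/(z\to G)$ belongs to $\Adm_\dec(\HA)$. So $\iSVD$ contains $\Box F\to G$, and hence $\Box F\to\Box G$, for each of its instances. The first claim follows by induction on derivations.

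The theorems of $\iLP$ form a regular theory. By internalization it is closed under the Visser rules, and so under all admissible rules of $\HA$ without $\Sigma$-atoms. These include the rules $F^+/G$ from the proof of Theorem~\ref{t:adm}, with each $z$ read as an atomic proposition. Since $\iLP$ proves $S\lor\neg S$ for all $\Sigma$-formulas $S$, it is $\Adm_\dec(\HA)$-closed. Now apply Theorem~\ref{t:real}.
\end{proof}

\begin{corollary}
We have $\iS\subsetneq\iSV\subsetneq\iSVD\subsetneq\SFour$.
\end{corollary}

\begin{proof}
Only strictness remains to be shown. The rule $\V_0$, with $\Box p$ for $z$ and $\bot$ for $q$, yields $\Box\neg\neg\Box p\to\Box p$ in $\iSV$. This formula is not in $\iS$, since erasing boxes maps $\iS$ into $\IPC$.

Let $\sigma p=\sigma z$ be a $\Sigma_1$ sentence that is independent of $\HA$, and let $\Delta:=\{C\mid\HA\vdash\sigma C\}$. By the disjunction property, $\Delta$ omits $z\lor\neg z$ and $p\lor\neg p$. Lemma~\ref{l:interior} with $m=1$ and $X_1=z$ shows that $\Box p\lor\neg\Box p\notin\iSV$. With $m=0$ it shows that $p\lor\neg p\notin\iSVD$.
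\end{proof}

\section{Complexity}

The interior translation also reduces modal theoremhood to the existence of refutations. Fix a modal formula $A$ with boxed subformulas $\Box B_1,\dots,\Box B_m$. For a subformula $C$ of $A$, let $C'\in\Lo$ result from replacing each outermost $\Box B_j$ by $z_j$. Put $z_I:=\bigwedge_{i\in I}z_i$. For a set $H$ of pairs $(I,j)$ with $I\subseteq\{1,\dots,m\}$ and $1\leq j\leq m$, let
\begin{align*}
F_H&:=\bigwedge_j(z_j\to B_j')\land\bigwedge_{(I,j)\in H}(z_I\to z_j),\\
\mathcal G_H&:=\{A'\}\cup\{z_I\to B_j'\mid(I,j)\notin H\}.
\end{align*}

\begin{lemma}\label{l:reduce}
We have $A\notin\iSV$ if and only if there is $H$ such that $F_H\nvdash_\V G$ for all $G\in\mathcal G_H$. The same holds for $\iSVD$ if the conjuncts $z_j\lor\neg z_j$ are added to $F_H$.
\end{lemma}

\begin{proof}
Suppose that $A$ is not a theorem. Let $H$ consist of the pairs $(I,j)$ for which $\bigwedge_{i\in I}\Box B_i\to B_j$ is a theorem. The substitution $z_j\mapsto\Box B_j$ turns $F_H$ into a theorem and each member of $\mathcal G_H$ into a non-theorem. Since the logic is $\V$-closed, $H$ is as required.

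Conversely, given $H$, consider the interior translation for $\Delta:=\{C\mid F_H\vdash_\V C\}$ and $X_j:=z_j$. We show by induction that $(C^X\leftrightarrow C')\in\Delta$ for all subformulas $C$ of $A$. For $C=\Box B_j$, the disjuncts of $C^X$ are the $z_I$ with $(z_I\to B_j')\in\Delta$. One of them is $z_j$. Each of them has $(I,j)\in H$, and so implies $z_j$ in $\Delta$.

Hence $A^X\notin\Delta$, and $A$ is not a theorem by Lemma~\ref{l:interior}. In the case of $\iSVD$, the added conjuncts ensure that $\Delta$ contains $S\lor\neg S$ for every $\Sigma$-formula $S$ over $z_1,\dots,z_m$, as that lemma requires.
\end{proof}

\begin{theorem}[Complexity]\label{t:complexity}
Both $\iSV$ and $\iSVD$ are coNEXP-complete.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:reduce} and Theorem~\ref{t:adm}, we can certify that $A$ is not a theorem by giving $H$ and a refutation of $F_H/G$ for each $G\in\mathcal G_H$. The set $H$, the formula $F_H$, and the set $\mathcal G_H$ have exponential size. It remains to bound the refutations.

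Fix $G$. Let $\Phi_0$ consist of those members of $\Phi$ that are subformulas of $G$, of $\top$, of some $B_j'$, or of some $z_j\lor\neg z_j$. Its size $k$ is polynomial in the length of $A$. Every other member of $\Phi$ either is a conjunction of $\Sigma$-atoms or belongs to all types. So an intersection of one or more types is determined by its restriction to $\Phi_0$. Thus there are at most $2^k$ types and at most $2^k+1$ intersections, and extendibility can be checked in exponential time.

Given a refutation, keep one witness for (R1). For each state that is kept, keep one witness for each of its at most $k$ instances of (R2). If the antecedent belongs to the type, the state serves as its own witness. Otherwise the witness has a strictly larger type. This leaves a refutation with at most $(k+1)^{k+1}$ states. Hence non-theoremhood is in NEXP.

For hardness, let $F/G$ be a rule without $\Sigma$-atoms. Suppose that it is admissible in $\HA$. Then $F\vdash_\V G$. The theory $\{C\mid(\Box F\to C)\in\iSV\}$ is $\V$-closed and contains $F$, so $\Box F\to G$ belongs to $\iSV$, and hence to $\iSVD$.

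Conversely, suppose that $\Box F\to G$ belongs to $\iSVD$ and that $\HA\vdash\sigma F$ for a $\dec$-assignment $\sigma$. Lemma~\ref{l:interior} with $m=0$ and $\Delta:=\{C\mid\HA\vdash\sigma C\}$ gives $\HA\vdash\sigma G$.

Thus, in either logic, $\Box F\to G$ is a theorem exactly if $F/G$ is admissible in $\HA$, or equivalently in $\IPC$~\cite{Vis99}. Admissibility in $\IPC$ is coNEXP-complete by Je\v{r}\'abek~\cite{Jer07}.
\end{proof}

\end{document}
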